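# A one-step energy proof of convergence for the accelerated PMHSS iteration

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the convergence theorem of Zheng and Ma for the accelerated PMHSS (APMHSS) iteration for $(W+\mathrm iT)x=b$. Here $W$ and the preconditioner $P$ are real symmetric positive definite, and $T$ is real symmetric positive semidefinite. The parameters satisfy $0<\beta\le\alpha$ and $\alpha^2-\beta^2\le2\beta\mu_{\min}$, where $\mu_{\min}$ is the least eigenvalue of $P^{-1}T$. In a suitable basis, squaring and summing the components of the error equation shows that an explicit energy contracts at every step. This gives both convergence and the original bound on the spectral radius. The proof uses one diagonalization and no matrix norms, and $P$ need not commute with $W$ or $T$.

**Keywords** Complex symmetric linear system · PMHSS iteration · Convergence theory · Energy estimate

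**Mathematics Subject Classification (2020)** 65F10 · 65F50

## 1 Introduction

This note concerns the linear system

$$Ax=b,\qquad A=W+\mathrm iT,\qquad x,b\in\mathbb C^n, \tag{1.1}$$

in which $W,T\in\mathbb R^{n\times n}$ are symmetric, $W$ is positive definite and $T$ is positive semidefinite. Such systems occur in frequency-domain structural dynamics and in time-stepping schemes for parabolic equations; see [1].

Starting from the Hermitian and skew-Hermitian splitting (HSS) iteration of Bai, Golub and Ng [3], Bai, Benzi and Chen developed the modified HSS (MHSS) iteration [1] and its preconditioned form, PMHSS [2]. Dehghan, Dehghani-Madiseh and Hajarian [4] introduced a second parameter and gave a region of convergence. Zheng and Ma [10] studied the two-parameter scheme under the name APMHSS, with a preconditioner that commutes with $W$ and $T$. Their main result [10, Theorem 3.1] is an explicit bound, smaller than one, on the spectral radius for the parameter range stated in the abstract. Feng and Wu [5] carried the analysis over to Sylvester equations.

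The proofs of this bound known to us follow the pattern of [1–3]. The four factors of the iteration matrix are permuted by a similarity, and the preconditioner is scaled out. The spectral radius is then bounded by a product of two spectral norms, and each norm is evaluated by its own diagonalization. In [10] this evaluation is referred to [1]. Finally, a scalar inequality removes one of the two factors, and convergence follows from the spectral radius criterion.

We instead prove one inequality between consecutive errors. The only results quoted are two textbook facts on symmetric matrices, stated in Section 2.

The ideas behind the argument have a history. Expanding squares to estimate an alternating iteration is classical; see Kellogg [7] and Lions and Mercier [8]. Proving convergence through a decreasing Hermitian form is the elementary direction of Stein's theorem [9]. The closest precedent is the norm $\|(\alpha I+S)u\|_2$ used for HSS in [3], where $S$ is the skew-Hermitian part of $A$. For $P=I$, our energy is the square of this norm. The point of this note is that the same energy suits the modified two-parameter scheme, and that the parameter condition of [10] can then be applied directly to a cross term. We claim no novelty for dropping commutativity, since scaling by $P^{-1/2}$ as in [2] also achieves that; see also [4].

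Section 2 recalls the method, and Section 3 contains the proofs. Section 4 shows by exact examples that the bound is attained and that the parameter condition cannot be dropped. Section 5 concludes.

Throughout, $\|u\|$ is the Euclidean norm of $u\in\mathbb C^n$, $[u]_j$ is its $j$th component, and $u^*$ is its conjugate transpose. We write $\mathrm{sp}(B)$ and $\rho(B)$ for the spectrum and spectral radius of a matrix $B$.

## 2 The APMHSS method

**Method 2.1 (The APMHSS iteration method [10])** Fix $\alpha,\beta>0$ and a symmetric positive definite $P\in\mathbb R^{n\times n}$. Starting from any $x^{(0)}\in\mathbb C^n$, solve for $k=0,1,2,\dots$

$$\begin{cases}(\alpha P+W)x^{(k+\frac12)}=(\alpha P-\mathrm iT)x^{(k)}+b,\\[2pt] (\beta P+T)x^{(k+1)}=(\beta P+\mathrm iW)x^{(k+\frac12)}-\mathrm ib.\end{cases} \tag{2.1}$$

The matrices on the left are positive definite, so the iterates are well defined. Since $\operatorname{Re}(u^*Au)=u^*Wu>0$ for $u\ne0$, the system (1.1) has a unique solution $\bar x$. It satisfies both equations of (2.1) when substituted for all three iterates. Hence the errors $u=x^{(k)}-\bar x$, $v=x^{(k+\frac12)}-\bar x$ and $w=x^{(k+1)}-\bar x$ obey

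$$(\alpha P+W)v=(\alpha P-\mathrm iT)u,\qquad(\beta P+T)w=(\beta P+\mathrm iW)v. \tag{2.2}$$

The iteration matrix $H(\alpha,\beta)$ is the matrix of the map $u\mapsto w$. We measure errors by the positive definite form

$$E(u)=\alpha^2u^*Pu+(Tu)^*P^{-1}(Tu).$$

We use two standard facts about a real symmetric matrix $S$; see [6, Chapter 8].

* There is a real nonsingular $Z$ such that $Z^TPZ=I$ and $Z^TSZ$ is diagonal.
* For $u\in\mathbb C^n$, the number $u^*Su$ is real and is at least $s_{\min}\|u\|^2$, where $s_{\min}$ is the least eigenvalue of $S$.

A change of basis replaces $P,W,T$ by $Z^TPZ,\ Z^TWZ,\ Z^TTZ$, and each error vector $u$ by $Z^{-1}u$. It preserves (2.2), the values of $E$, and the spectra of $P^{-1}W$ and $P^{-1}T$. We may therefore assume that $P=I$ and that one of $W,T$, whichever we choose, is diagonal. In such a basis,

$$E(u)=\alpha^2\|u\|^2+\|Tu\|^2=\|(\alpha I-\mathrm iT)u\|^2, \tag{2.3}$$

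because the cross term $2\alpha\operatorname{Re}(-\mathrm i\,u^*Tu)$ vanishes.

## 3 Analysis for the APMHSS method

The following statement contains [10, Theorem 3.1].

**Theorem 3.1** *Let $W,P\in\mathbb R^{n\times n}$ be symmetric positive definite, and let $T\in\mathbb R^{n\times n}$ be symmetric positive semidefinite. Suppose that*

$$0<\beta\le\alpha,\qquad\alpha^2-\beta^2\le2\beta\mu_{\min}, \tag{3.1}$$

*where $\mu_{\min}$ is the least eigenvalue of $P^{-1}T$, and put*

$$\sigma_1=\sigma_1(\alpha,\beta)=\max_{\lambda\in\mathrm{sp}(P^{-1}W)}\frac{\sqrt{\beta^2+\lambda^2}}{\alpha+\lambda}.$$

*Then*

$$E(H(\alpha,\beta)u)\le\sigma_1^2E(u)\qquad\text{for all }u\in\mathbb C^n. \tag{3.2}$$

*Moreover, $\rho(H(\alpha,\beta))\le\sigma_1<1$, and the iteration (2.1) converges to $\bar x$ from every $x^{(0)}$.*

*Proof* Take $P=I$ and $W=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Eliminating $[v]_j$ from the $j$th components of (2.2) gives

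$$[(\beta I+T)w]_j=\frac{\beta+\mathrm i\lambda_j}{\alpha+\lambda_j}\,[(\alpha I-\mathrm iT)u]_j .$$

Sum the squared moduli over $j$ and use (2.3):

$$\beta^2\|w\|^2+2\beta\,w^*Tw+\|Tw\|^2\le\sigma_1^2E(u).$$

By (3.1), the first two terms add up to at least $(\beta^2+2\beta\mu_{\min})\|w\|^2\ge\alpha^2\|w\|^2$. So the left side is at least $E(w)$, which proves (3.2).

Choosing $u$ to be an eigenvector in (3.2) gives $\rho(H(\alpha,\beta))\le\sigma_1$. Since $\beta\le\alpha$ and $\lambda_j>0$, we have $\beta^2+\lambda_j^2<(\alpha+\lambda_j)^2$, so $\sigma_1<1$. Hence $E(x^{(k)}-\bar x)\le\sigma_1^{2k}E(x^{(0)}-\bar x)\to0$. □

**Remark 3.1** Like the earlier proofs, this one rests on the fact that the $W$-factors contract and the $T$-factors do not expand. It needs fewer steps and fewer tools to exploit that fact.

| Step in the earlier proofs | In the proof above |
|---|---|
| Form the iteration matrix and permute its factors by a similarity | Not needed |
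| Bound $\rho$ by a spectral norm and apply submultiplicativity | Not needed |
| Scale out $P$ and diagonalize $W$ | One change of basis |
| Diagonalize $T$, evaluate the norm of a rational function of $T$, and bound the resulting maximum | Apply $w^*Tw\ge\mu_{\min}w^*w$ and (3.1) |
| Invoke the theorem that $\rho<1$ implies convergence | Not needed |

The two corollaries in [10] follow at once.

**Corollary 3.1** *Under the hypotheses of Theorem 3.1, $\sigma_1(\alpha,\beta)$ is at most the PMHSS bound $\sigma_1(\alpha,\alpha)$, and it is strictly smaller if $\beta<\alpha$. If $P=W$, then $\sigma_1(\alpha,\beta)=\sqrt{\beta^2+1}/(\alpha+1)$.*

*Proof* Each of the finitely many quotients defining $\sigma_1$ increases strictly with $\beta$. If $P=W$, then $\mathrm{sp}(P^{-1}W)=\{1\}$. □

Because $E$ does not involve $\beta$, this parameter may also change during the iteration.

**Corollary 3.2** *Let $W,T,P$ be as in Theorem 3.1, and fix $\alpha>0$. Suppose that step $k$ of (2.1) uses a parameter $\beta_k$ such that $(\alpha,\beta_k)$ satisfies (3.1). Then*

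$$E(x^{(k)}-\bar x)\le\sigma_1(\alpha,\alpha)^{2k}E(x^{(0)}-\bar x)\to0 .$$

*Proof* Apply (3.2) at each step and use $\sigma_1(\alpha,\beta_k)\le\sigma_1(\alpha,\alpha)<1$. □

The same energy gives the companion result [10, Theorem 3.2].

**Theorem 3.2** *Let $W,T,P$ be as in Theorem 3.1. Suppose that $0<\alpha<\beta$ and $\beta^2-\alpha^2\le2\alpha\lambda_{\min}$, where $\lambda_{\min}$ is the least eigenvalue of $P^{-1}W$, and put*

$$\sigma_2=\max_{\mu\in\mathrm{sp}(P^{-1}T)}\frac{\sqrt{\alpha^2+\mu^2}}{\beta+\mu}.$$

*Then $E(H(\alpha,\beta)u)\le\sigma_2^2E(u)$ for all $u\in\mathbb C^n$. Moreover, $\rho(H(\alpha,\beta))\le\sigma_2<1$, and the iteration (2.1) converges to $\bar x$ from every $x^{(0)}$.*

*Proof* Take $P=I$ and $T=\operatorname{diag}(\mu_1,\dots,\mu_n)$. The hypothesis gives $\beta^2\|v\|^2\le\alpha^2\|v\|^2+2\alpha\,v^*Wv$. By (2.2) and (2.3),

$$\begin{aligned}E(w)=\sum_j(\alpha^2+\mu_j^2)\,|[w]_j|^2&\le\sigma_2^2\|(\beta I+T)w\|^2=\sigma_2^2\bigl(\beta^2\|v\|^2+\|Wv\|^2\bigr)\\&\le\sigma_2^2\|(\alpha I+W)v\|^2=\sigma_2^2E(u).\end{aligned}$$

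Since $\alpha<\beta$ and $\mu_j\ge0$, we have $\sigma_2<1$. The remaining claims follow as in Theorem 3.1. □

## 4 Examples

The following computations are exact and are not used in the proofs above.

**Example 4.1** Let $P=W$. Then (2.2) gives

$$H(\alpha,\beta)=\frac{\beta+\mathrm i}{\alpha+1}\,(\beta I+W^{-1}T)^{-1}(\alpha I-\mathrm iW^{-1}T),$$

and therefore

$$\rho(H(\alpha,\beta))^2=\sigma_1^2\max_{\mu\in\mathrm{sp}(W^{-1}T)}\left(1+\frac{\alpha^2-\beta^2-2\beta\mu}{(\beta+\mu)^2}\right).$$

For this preconditioner, $\rho(H(\alpha,\beta))\le\sigma_1$ holds if and only if $\alpha^2-\beta^2\le2\beta\mu_{\min}$. The bound is attained when $\alpha^2-\beta^2=2\beta\mu_{\min}$.

**Example 4.2** Let $n=1$, $P=W=1$, $T=0$, $\alpha=1$ and $\beta=\frac12$. Then $H(\alpha,\beta)=\frac12+\mathrm i$ has modulus greater than one, so $0<\beta\le\alpha$ alone does not ensure convergence. The quantifier "$\forall\,\alpha\ge\beta>0$" displayed in [10, Theorem 3.1] must therefore be read subject to that theorem's own hypothesis, which is (3.1).

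## 5 Conclusions

Let $W$ and $P$ be real symmetric positive definite and $T$ real symmetric positive semidefinite. In both parameter ranges of Zheng and Ma, each APMHSS step contracts the error energy $\alpha^2u^*Pu+(Tu)^*P^{-1}(Tu)$. In each range the proof consists of one change of basis and an expansion of squares, and it recovers the original theorem with its original constant. The estimates are upper bounds, and they do not in general identify the parameters that minimize the spectral radius itself.
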